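# Greedy maximization of the information gain beyond submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information gain $\log\det(I+L_S)$ is a standard criterion for choosing where to observe a Gaussian process, and it is usually maximized greedily. The worst-case guarantees for this procedure come from submodularity, and they leave two questions open. First, $k$ greedy observations collect a fraction $1-1/e\approx 0.632$ of the information in the best $k$ observations, but no kernel is known on which they do that poorly. Second, submodularity does not bound, in terms of $k$, the number of greedy observations needed to collect all of that information. We show that the worst-case fraction lies between $0.68$ and $0.69$. We also show that the worst-case number of observations is $k\log^* k+O(k)$, where $\log^*$ is the iterated logarithm, with matching upper and lower bounds. Our guarantees hold for every kernel and every noise level. They rely on bounding a determinant through the traces of successive residual kernels.

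## 1 Introduction

Choosing a few informative observations of a Gaussian model is a recurring task in machine learning. When the noise is independent across observations, the natural criterion is the information gain, a log-determinant. In [1, 2], for example, the information gain is used to place sensors. In [3], it selects the active set of a sparse Gaussian process. In [4], its maximum controls the regret of Bayesian optimization. The same optimization problem arises when looking for the mode of a fixed-size determinantal point process [5] whose kernel has eigenvalues at least one. In all these applications, the default algorithm is greedy: observe the point of largest posterior variance, update, and repeat.

The information gain is monotone and submodular, so that greedy selection achieves a fraction $1-1/e$ of the optimum [6]. To our knowledge, this is still the best ratio known to hold for all kernels, see e.g. [7, 8]. Two questions thus arise about the algorithm that is run in practice. First, is $1-1/e$ its true worst case? Second, how many greedy observations does it take to do as well as the best $k$? The latter is the relevant question when a target amount of information is prescribed and sensors are to be saved.

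In this paper, we answer both questions. Let $\rho$ be the worst-case ratio of the greedy value to the optimal value, for equal budgets. Let $\tau(k)$ be the smallest number of greedy steps that matches the best $k$ observations on every kernel. We prove that
$$
0.68<\rho<0.69,\qquad (\log^*k-5)\,k\;\le\;\tau(k)\;\le\;(\log^*k+11)\,k. \tag{1}
$$
Here $\log^{(j)}$ is the $j$-fold natural logarithm, and $\log^*x$ is the smallest $j\ge0$ such that $\log^{(j)}x\le1$. The second statement comes from a finer one: each additional batch of $k$ greedy observations replaces the worst-case loss per observation by its logarithm, up to an additive constant.

We define the problem and review earlier guarantees in Section 2. In Section 3, we bound $\tau(k)$ from above, and in Section 4, we bound $\rho$ from below. These two sections can be read independently. In Section 5, we build kernels that give the other two inequalities in (1), and Section 6 discusses what remains open.

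## 2 Greedy selection

### 2.1 Definition and known guarantees

Let $L$ be a real $n\times n$ positive semidefinite matrix, which we think of as a kernel matrix divided by the noise variance. For a set of items $S$, let $L_S$ be the corresponding principal submatrix, and let
$$
f(S)=\log\det(I+L_S),\qquad \mathrm{OPT}_k=\max_{|S|\le k}f(S).
$$
Then $f(S)$ is twice the mutual information between the process and its noisy values on $S$. Each item can be observed once, and repeated observations are covered by duplicating items. We append zero rows and columns to $L$ as needed, so that we never run out of items.

The greedy algorithm starts from $G_0=\emptyset$ and $L^{(0)}=L$. At step $t$, it picks an item $i_t\notin G_{t-1}$ of largest variance $L^{(t-1)}_{ii}$, breaking ties arbitrarily. Denoting this variance by $a_t$, it sets
$$
G_t=G_{t-1}\cup\{i_t\},\qquad L^{(t)}=L^{(t-1)}-\frac{L^{(t-1)}_{\cdot\, i_t}L^{(t-1)}_{i_t\,\cdot}}{1+a_t}.
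$$
The residual kernel $L^{(t)}$ is the posterior covariance, and is positive semidefinite. The sequence $(a_t)$ is nonincreasing. By Schur complements, for $S$ disjoint from $G_t$,
$$
f(G_t\cup S)=f(G_t)+\log\det\big(I+L^{(t)}_S\big). \tag{2}
$$
In particular, step $t$ gains $g_t=\log(1+a_t)$.

We will also restart the analysis at a time $t$. The later steps form a greedy run for the restriction of $L^{(t)}$ to the unselected items. By (2) and monotonicity of $f$, the optimum of this residual problem with budget $k$ is at least $\mathrm{OPT}_k-f(G_t)$.

Submodularity gives $f(G_t)\ge(1-e^{-t/k})\mathrm{OPT}_k$ [6], a bound that never reaches $\mathrm{OPT}_k$. The covering analysis of [9] does reach it, but with a logarithmic factor that depends on the instance. This is unavoidable for general submodular functions: greedy set cover can take arbitrarily many steps when two sets suffice.

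Several works go further for log-determinants. Curvature [10] yields better ratios under spectral assumptions, for greedy selection [11] and for other algorithms [12], but gives no uniform improvement on $1-1/e$. Results on volume maximization, applied to $I+L$, give additive guarantees. Greedy selection loses at most $2\log k!$ [13], and a convex relaxation loses at most $k$ [14]. These guarantees are void when the information per observation is small. For D-optimal design with repetitions and no prior, the analyses of greedy-type iterations in [15, 16] have a burn-in phase with a doubly logarithmic factor. Finally, the problem has no polynomial-time approximation scheme unless P = NP [7].

### 2.2 Trace bounds for a single step

Fix an optimal set $O$ of size $k$. We follow the residual kernel on the part of $O$ that has not been selected. Let
$$
R_t=L^{(t)}_{O\setminus G_t},\qquad D_t=\log\det(I+R_t),\qquad T_t=\operatorname{tr}R_t,\qquad \Delta_t=T_{t-1}-T_t\ge0 .
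$$
Then $D_0=\mathrm{OPT}_k$ and
$$
D_t\le T_t\le |O\setminus G_t|\,a_{t+1}. \tag{3}
$$
Bounding the unexplained part of a log-determinant by a residual trace, as in (3), is a device from variational inference [17, 18]. We will use the traces at all times $t$ together.

Call step $t$ *internal* if $i_t\in O$, and *external* otherwise. For an internal step, (2) gives $D_{t-1}-D_t=g_t$, and clearly $\Delta_t\ge a_t$. For an external step, submodularity only says that $D_{t-1}-D_t\le g_t$. The next lemma shows that this cannot be nearly tight unless the trace drops by a lot. Define
$$
H(g,s)=2s\,(1-e^{-g})-\tfrac12 s^2(1-e^{-2g}).
$$
For $g\ge0$ and $s\in[0,1]$, the function $H$ is nondecreasing and concave in $g$, and concave in $s$. It vanishes when $g=0$ or $s=0$.

**Lemma 2.1.** *Assume $a=a_t>0$, and let $J$ be any set of items. Let $R=L^{(t-1)}_J$, $R'=L^{(t)}_J$ and $\Delta=\operatorname{tr}(R-R')$. Then $R-R'=vv^T$ with $vv^T\preceq aR'$. Moreover, for all $s\ge 0$,*
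$$
g_t-\log\frac{\det(I+R)}{\det(I+R')}\;\ge\;\frac{a^2}{a+a^2/2+(1+a)\Delta}\;\ge\;H(g_t,s)-\frac{s^2\Delta}{1+a}. \tag{4}
$$

*Proof.* Take $v=L^{(t-1)}_{J\,i_t}/\sqrt{1+a}$. The Cauchy–Schwarz inequality for $L^{(t-1)}$ gives $(1+a)vv^T\preceq aR=aR'+a\,vv^T$, which is the first claim.

We also have $vv^T\preceq\Delta I$. If $\Delta>0$, adding the two inequalities gives $I+R'\succeq(1/\Delta+1/a)\,vv^T$. Hence
$$
v^T(I+R')^{-1}v\le\frac{a\Delta}{a+\Delta},
$$
an instance of the parallel sum inequality [19], which is trivial if $\Delta=0$. By the matrix determinant lemma, the left side of (4) is thus at least
$$
\log\Big(1+\frac{a^2}{a+(1+a)\Delta}\Big).
$$
The first inequality in (4) now follows from $\log(1+y)\ge 2y/(2+y)$. The second one is $a^2/Q\ge2aw-w^2Q$, with $Q$ the denominator in (4) and $w=s/(1+a)$. ∎

## 3 The case of a larger budget

In this section, we let the greedy algorithm run past $k$ steps, and we bound the time it takes to reach $\mathrm{OPT}_k$.

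**Proposition 1.** *Let $\kappa=\min\{k,\mathrm{OPT}_k/k\}$. For $1\le j\le\log^*\kappa$,*
$$
\mathrm{OPT}_k-f(G_{jk})\le k\big(\log^{(j)}\kappa+3\big). \tag{5}
$$
*Moreover, $f(G_t)\ge\mathrm{OPT}_k$ for all $t\ge(\log^*\kappa+11)k$. In particular, $\tau(k)\le(\log^*k+11)k$.*

We need two lemmas. The first one is useful while the variances are large.

**Lemma 3.1.** *It holds that*
$$
\mathrm{OPT}_k-f(G_k)\le k\min\Big\{\log k,\;1+\log\Big(1+\frac{f(G_k)}k\Big)\Big\}.
$$

*Proof.* Run $k$ steps of the Cholesky factorization of $E_0=I+L$, with pivots $i_1,\dots,i_k$. This gives positive semidefinite remainders $E_t=E_{t-1}-c_tc_t^T$. The matrix $E_t$ vanishes on the rows and columns in $G_t$, and equals $I+L^{(t)}$ elsewhere. The diagonal entries of $E_{t-1}$ are thus at most $A_t=1+a_t$.

For weights $0=p_0<p_1\le\dots\le p_k$, let
$$
M=\sum_{t=1}^k(p_t-p_{t-1})E_{t-1}=\sum_{t=1}^kp_t\,c_tc_t^T+p_kE_k .
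$$
Write $E_k$ as a sum of positive semidefinite rank-one matrices, and expand both $\det M_O$ and $\det(I+L_O)$ by the Cauchy–Binet formula. Each term of the first expansion is the corresponding term of the second one, times a product of $k$ weights. This product is at least $p_1\cdots p_k$. Applying Hadamard's inequality to $M_O$, we obtain
$$
p_1\cdots p_k\,e^{\mathrm{OPT}_k}\le\det M_O\le\Big(\sum_{t=1}^k(p_t-p_{t-1})A_t\Big)^k=\Big(p_kA_k+\sum_{t<k}p_t(A_t-A_{t+1})\Big)^k .
$$

With $p_t=1/A_t$, the last parenthesis is at most $k$, which gives the first bound. With $p_t=A_t^{-1-\epsilon}$, it is at most $1+\int_1^\infty y^{-1-\epsilon}dy=1+1/\epsilon$, so that
$$
\mathrm{OPT}_k\le(1+\epsilon)f(G_k)+k\log(1+1/\epsilon).
$$
The second bound follows by taking $\epsilon=k/f(G_k)$. If $f(G_k)=0$, then $L=0$ and there is nothing to prove. ∎

The second lemma says that once the variances are small, the remaining gap closes completely in $O(k)$ steps.

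**Lemma 3.2.** *If $a_{t+1}\le1$, then $f(G_{t+5k})\ge\mathrm{OPT}_k$.*

*Proof.* By restarting, we may assume $t=0$. Let $b=a_{5k}$. We have
$$
f(G_{5k})-\mathrm{OPT}_k=\sum_{t=1}^{5k}\big(g_t-D_{t-1}+D_t\big)-D_{5k}. \tag{6}
$$
All terms of the sum are nonnegative, and $D_{5k}\le kb$ by (3). We may thus assume $b>0$.

There are $N\ge4k$ external steps. By (4) and $a_t\le1$, each of them contributes at least $a_t^2/(2(a_t+\Delta_t))$ to the sum. By (3), we have $a_t\ge\max(b,y/k)$ for all $y\in[T_t,T_{t-1}]$. Therefore
$$
\sum_{t\text{ external}}\frac{a_t+\Delta_t}{a_t^2}\le\frac Nb+\int_0^\infty\frac{dy}{\max(b,y/k)^2}=\frac{N+2k}b .
$$
By the Cauchy–Schwarz inequality, the sum in (6) is at least
$$
\frac{N^2b}{2(N+2k)}\ge\frac43kb\ge D_{5k}.\qquad∎
$$

*Proof (of Proposition 1).* Let $\delta_j=(\mathrm{OPT}_k-f(G_{jk}))/k$. If $\delta_{j+1}>0$, then steps $jk+1,\dots,(j+1)k$ gain at most $k\delta_j$ in total. Restarting at time $jk$ and applying Lemma 3.1, we obtain in that case
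$$
\delta_{j+1}\le1+\log(1+\delta_j). \tag{7}
$$
Lemma 3.1 also gives $\delta_1\le\log k$. Together with (7) for $j=0$, this shows that $\delta_1\le\log\kappa+3$ when $\kappa>1$. If $\delta_j\le\ell+3$ with $\ell\ge1$, then (7) gives $\delta_{j+1}\le1+\log(5\ell)\le\log\ell+3$. Inequality (5) follows by induction.

Now let $j=\log^*\kappa$. Greedy selection is optimal for $k=1$, so we assume $k\ge2$. Then $\delta_j\le4$: this follows from (5) if $j\ge1$, and from $\delta_0=\kappa\le1$ if $j=0$. If $a_{(j+6)k+1}>1$, the $6k$ steps after time $jk$ gain more than $6k\log2>4k$, and we are done. Otherwise, Lemma 3.2 applies at time $(j+6)k$. ∎

## 4 The case of equal budgets

We now stop the algorithm after $k$ steps. Throughout this section and Appendix A, we write
$$
\mu=1.47,\qquad\beta=\mu-1,\qquad b=a_k,\qquad\psi(p)=p-1-\log p .
$$
Note that $\log(1+y)\le\psi(p)+py$ for all $y\ge0$ and $p>0$.

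**Proposition 2.** *For every $L$ and every $k$, it holds that $\mathrm{OPT}_k\le\mu f(G_k)$. In particular, $\rho>0.68$.*

As in the linear programming analysis of [6], we take a weighted sum of the constraints that greedy selection imposes. Our constraints are the trace bounds (3). We charge a price $p_t$ per unit of trace removed at step $t$, and a price $p$ per unit of trace left at the end.

### 4.1 Pricing the trace

The first lemma bounds the total charge.

**Lemma 4.1.** *Let $k=k_0\ge k_1\ge\dots\ge k_k\ge0$, and assume $T_t\le k_ta_{t+1}$ for $0\le t\le k$. Let $\pi:[b,\infty)\to[0,p]$ be nonincreasing, and let $p_t=\pi(a_t)$. Then*
$$
\sum_{t=1}^kp_t\Delta_t+pT_k\le k\Big(pb+\int_b^\infty\pi\Big)-b\sum_{t=1}^k(k_{t-1}-k_t)(p-p_t).
$$

*Proof.* Set $p_0=0$, $p_{k+1}=p$ and $\bar a_t=\max(a_t,b)$. The left side equals $\sum_{t=1}^{k+1}(p_t-p_{t-1})T_{t-1}$. The coefficients are nonnegative, and $T_{t-1}\le k\bar a_t-(k-k_{t-1})b$. Summing by parts, and using that $\pi$ is nonincreasing,
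$$
\sum_{t=1}^{k+1}(p_t-p_{t-1})\bar a_t=pb+\sum_{t=1}^kp_t(\bar a_t-\bar a_{t+1})\le pb+\int_b^\infty\pi .
$$
Finally, $\sum_{t=1}^{k+1}(p_t-p_{t-1})(k-k_{t-1})=\sum_{t=1}^k(k_{t-1}-k_t)(p-p_t)$. ∎

When $b\ge1$, we also use that the residual kernel on $O$ has only $k$ eigenvalues. In this regime we do not remove selected items from $O$. We set $R_t=L^{(t)}_O$, and define $D_t$, $T_t$ and $\Delta_t$ from these matrices. The variance of item $i_t$ after step $t$ is $a_t/(1+a_t)<1\le b$, and it can only decrease later. Hence $T_t\le k\max(a_{t+1},b)$ for $0\le t\le k$. This is all that the proof of Lemma 4.1 uses, so the lemma applies with $k_t=k$.

**Lemma 4.2.** *Let $b\ge1$, $R_t=L^{(t)}_O$ and $p\in(0,1)$. There are numbers $w_1,\dots,w_k\le\psi(p)$, with sum $D_k-pT_k$, that satisfy the following. If $q\in[0,p]$ and*
$$
m:=\frac{p+a_tq}{1+a_t}\ge\frac p{1+a_t(1-p)}, \tag{8}
$$
*then $D_{t-1}-D_t-q\Delta_t+w_t\le\psi(m)$.*

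*Proof.* For $y>0$, let $N_t(y)$ be the number of eigenvalues of $R_t$ larger than $y$, so that
$$
D_t=\int_0^\infty\frac{N_t(y)}{1+y}\,dy,\qquad T_t=\int_0^\infty N_t(y)\,dy .
$$
Let $\xi_t=N_{t-1}-N_t$, the spectral shift function of step $t$, see e.g. [20]. By interlacing, $\xi_t$ takes values in $\{0,1\}$. By Lemma 2.1, $R_{t-1}=R_t+vv^T$ with $vv^T\preceq a_tR_t$. For $\epsilon>0$, we thus have
$$
\int_0^\infty\frac{\xi_t(y)}{\epsilon+y}\,dy=\log\big(1+v^T(\epsilon I+R_t)^{-1}v\big)\le g_t .
$$
Letting $\epsilon\to0$ gives $\int_0^\infty\xi_t(y)\,dy/y\le g_t$.

Since $N_k+\sum_t\xi_t=N_0\le k$, at least $N_k(y)$ indices $t\le k$ have $\xi_t(y)=0$. Set $\zeta_t(y)=1$ for the first $N_k(y)$ of them, and $\zeta_t(y)=0$ for all other indices. Then $\xi_t+\zeta_t\le1$ and $\sum_t\zeta_t=N_k$. Define
$$
V(y)=\frac1{1+y}-p,\qquad w_t=\int_0^\infty\zeta_tV .
$$
These numbers sum to $D_k-pT_k$, and $w_t\le\int_0^{1/p-1}V=\psi(p)$.

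Now fix $t$ and $q$. Let $\lambda=1/m-1>0$, $r=\lambda/(1+a_t)$ and $\eta=(p-q)r\ge0$. Condition (8) says that $r\le1/p-1$. With $U(y)=1/(1+y)-q-\eta/y$, the bound on $\int\xi_t\,dy/y$ yields
$$
D_{t-1}-D_t-q\Delta_t+w_t\le\eta g_t+\int_0^\infty(\xi_tU+\zeta_tV)\le\eta g_t+\int_0^\infty\max(0,U,V).
$$
We have $U-V=(p-q)(1-r/y)$. Hence $V\ge\max(0,U)$ on $(0,r]$, and $U\ge V$ on $[r,\infty)$. The function $yU(y)$ is concave, nonnegative at $r$, and zero at $\lambda>r$. So $U\ge0$ on $[r,\lambda]$, and $U\le0$ beyond $\lambda$. Since $\log(\lambda/r)=g_t$, the last bound equals
$$
\eta g_t+\int_0^rV+\int_r^\lambda U=\log(1+\lambda)-pr-q(\lambda-r)=\log(1+\lambda)-m\lambda=\psi(m).\qquad∎
$$

### 4.2 Choosing the prices

*Proof (of Proposition 2).* If $b=0$, then (2) shows that $G_k$ is optimal. We distinguish two other cases.

**The case $0<b\le1$.** We use the matrices $R_t$ of Section 2.2, with $k_t=|O\setminus G_t|$. Write $1+b=2^\epsilon$, where $\epsilon\in(0,1]$. For $a\ge b$, let
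$$
z=(1+a)^{-1/\epsilon}\in(0,\tfrac12],\qquad s=2.4\,z^2,\qquad\pi(a)=\frac{s^2}{1+a},\qquad p=\frac1{1+b}.
$$
Then $s\le0.6$, and $\pi$ is nonincreasing and at most $p$. A direct computation gives
$$
K:=\psi(p)+pb+\int_b^\infty\pi=\epsilon\,(\log2+0.09).
$$

Let $z_t$ and $s_t$ be the values of $z$ and $s$ at $a=a_t$. For an external step, (4) gives
$$
D_{t-1}-D_t-p_t\Delta_t\le g_t-H(g_t,s_t).
$$
For an internal step, $\Delta_t\ge b$ gives
$$
D_{t-1}-D_t-p_t\Delta_t-b(p-p_t)\le g_t-pb .
$$
We sum these inequalities, add $D_k\le k\psi(p)+pT_k$, and apply Lemma 4.1. This yields
$$
\mathrm{OPT}_k\le\sum_{t=1}^k(g_t+K-e_t),
$$
where $e_t=H(g_t,s_t)$ for external steps and $e_t=pb$ for internal steps. It is thus enough to show that $e_t+\beta g_t\ge K$.

For an internal step, $pb=1-2^{-\epsilon}\ge\epsilon/2$ and $g_t\ge\epsilon\log2$. The claim follows from $1/2+\beta\log2>\log2+0.09$.

For an external step, $g_t=\epsilon\log(1/z_t)$. Concavity of $H$ in its first argument gives $e_t+\beta g_t\ge\epsilon\,\chi(z_t)$, where
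$$
\chi(z)=4.8z^2(1-z)-2.88z^4(1-z^2)-0.47\log z .
$$
For $z\le1/2$, we have
$$
z\chi'(z)\le9.6z^2-14.4z^3-7.2z^4-0.47 .
$$
The right side is largest at $z=(\sqrt{177}-9)/12$, where it is less than $-0.018$. Hence $\chi(z_t)\ge\chi(1/2)>0.79>\log2+0.09$, as required.

**The case $b\ge1$.** We use $R_t=L^{(t)}_O$. Fix $p\in(0,1)$ and $B\in(1,1+b]$. For $a\ge B-1$, let $x=(1+a)/B$ and
$$
\bar m(a)=\frac p{1+e^p(x^\mu-1)},\qquad\pi_1(a)=\frac{(1+a)\bar m(a)-p}a,\qquad\omega(a)=\mu\log B-\beta\log(1+a).
$$
We claim that the inequality
$$
D_{t-1}-D_t-q\Delta_t+w_t\le\psi(p)+\mu g_t-\mu\log B \tag{9}
$$
holds for each of the following two prices, evaluated at $a=a_t$:

* **(A)** $q=\pi_A(a):=\max\big\{\pi_1(a),\;p^2/(1+a(1-p))\big\}$;
* **(B)** $q=s^2/(1+a)$, for any $s\ge0$ such that $H(\log(1+a),s)\ge\omega(a)$.

For (B), this follows from (4) and $w_t\le\psi(p)$. For (A), the number $m$ in (8) is the maximum of $\bar m(a)$ and $p/(1+a(1-p))$. So $q\le p$, Lemma 4.2 applies, and $\psi(m)\le\psi(\bar m)$. Writing $\bar m=p\theta$, the weighted arithmetic-geometric mean inequality gives
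$$
x^\mu=\frac{\theta+e^{-p}(1-\theta)}\theta\ge\frac{e^{-p(1-\theta)}}\theta=e^{\psi(\bar m)-\psi(p)},
$$
which proves (9). Note also that $(1+a)\bar m(a)$ is decreasing, so that $\pi_A$ is nonincreasing.

Let $\pi:[b,\infty)\to[0,p]$ be nonincreasing, with every value of type (A) or (B). Summing (9) over $t$ and applying Lemma 4.1, we obtain $\mathrm{OPT}_k\le\mu f(G_k)$, provided that
$$
\psi(p)+pb+\int_b^\infty\pi\;\le\;\mu\log B. \tag{10}
$$
This condition no longer involves the kernel. In Appendix A, we give explicit choices of $p$, $B$ and $\pi$ that satisfy it for every $b\ge1$. ∎

## 5 Worst-case kernels

In this section, items are vectors and $L$ is their Gram matrix. Once a set $S$ has been selected, the variance of an item $w$ is $w^TM^{-1}w$, where $M=I+\sum_{u\in S}uu^T$. Moreover, $f(S)=\log\det M$.

Both constructions use decoys along the coordinate axes, and spread the other items evenly over these axes with a Hadamard matrix. Hadamard matrices are also used in [13] to mislead greedy volume maximization. Neither construction depends on how ties are broken.

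### 5.1 A kernel with ratio below 0.69

**Proposition 3.** *It holds that $\rho<0.69$.*

*Proof.* Let $k$ be a power of two, and let $\phi_1,\dots,\phi_k$ be an orthonormal basis of $\mathbb R^k$ with entries $\pm k^{-1/2}$. Let $x_1<\dots<x_{k+1}$ be equally spaced from $0.125$ to $0.573$, and set
$$
\alpha_t=x_t^{-2},\qquad r_t=k\,(1-\alpha_{t+1}/\alpha_t),\qquad\lambda_t=(1+\alpha_t)r_t .
$$
The items are the decoys $u_t=\sqrt{\alpha_t}\,e_t$ and the vectors $v_i=\operatorname{diag}(\lambda)^{1/2}\phi_i$, for $1\le t,i\le k$.

After $u_1,\dots,u_{t-1}$ have been selected, each $v_i$ has variance
$$
\frac1k\sum_{l=1}^kr_l+\frac1k\sum_{l=t}^k\alpha_lr_l\le\log\frac{\alpha_1}{\alpha_{k+1}}+\alpha_t-\alpha_{k+1}<\alpha_t,
$$
because $\log(\alpha_1/\alpha_{k+1})<3.0452$ and $\alpha_{k+1}>3.0457$. The algorithm thus selects $u_1,\dots,u_k$. Hence $f(G_k)=\sum_t\log(1+\alpha_t)$, whereas $\mathrm{OPT}_k\ge\sum_t\log(1+\lambda_t)$.

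As $k\to\infty$, we have $r_t=0.896/x_t+O(1/k)$ uniformly in $t$. Denote by $\langle\cdot\rangle$ the average over $x\in[0.125,0.573]$. The ratio of the two sums tends to $I_1/(I_1+I_2+I_3)$, where
$$
\begin{aligned}
I_1&=\big\langle\log(1+x^{-2})\big\rangle<2.3907,\\
I_2&=\big\langle\log(0.896/x)\big\rangle>1.0222,\\
I_3&=\Big\langle\log\Big(1+\frac{x^3}{0.896(1+x^2)}\Big)\Big\rangle>0.0525 .
\end{aligned}
$$
The first integrand has antiderivative $x\log(1+x^{-2})+2\arctan x$, and the second is elementary. For the third, $\log(1+y)\ge y-y^2/2$ reduces the bound to rational integrals. The limit is thus less than $2.3907/3.4654<0.6899$. ∎

### 5.2 A tower of decoys

**Proposition 4.** *Let $k$ be a power of two, and let $j\ge1$ be such that $\log^{(j-1)}k\ge64$. There is a kernel on which every greedy run satisfies*
$$
\mathrm{OPT}_k-f(G_{jk})\ge k\big(\log^{(j)}k-3\big).
$$
*Moreover, $\tau(k)\ge(\log^*k-5)k$ for every $k$.*

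We build the kernel recursively, each time placing a new batch of decoys in front of the previous instance. Let $h_0\ge64$ be a power of two, let $d_0=1$, and set
$$
h_{j+1}=h_j2^{h_j},\qquad d_{j+1}=d_jh_j .
$$

**Lemma 5.1.** *Let $j\ge0$, and let $d$ be a multiple of $d_j$. There are a family $\mathcal U$ of $jd$ vectors and a family $\mathcal V$ of $d$ vectors in $\mathbb R^d$ such that:*

1. *all these vectors have squared norm at most $h_j/4$;*
2. *every greedy run on $\mathcal U\cup\mathcal V$ selects $\mathcal U$ first, each item with variance larger than $h_0/4$;*
3. *once $\mathcal U$ has been selected, the residual kernel on $\mathcal V$ is $(h_0/4)I$.*

*Proof.* These properties are preserved by taking copies of an instance in mutually orthogonal subspaces. Only the second needs an argument. A greedy run on the union induces a greedy run on each copy. A copy whose decoys are exhausted offers variance $h_0/4$, which is less than any unfinished copy offers. It is therefore enough to treat $d=d_j$.

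For $j=0$, take $\mathcal U=\emptyset$ and $\mathcal V=\{\sqrt{h_0}/2\}$.

Now assume the claim holds for $j$, and write $h=h_j$. Let $\phi_1,\dots,\phi_h$ be an orthonormal basis of $\mathbb R^h$ with entries $\pm h^{-1/2}$. Set
$$
\alpha_l=2^{h-l}\,h/2\quad(1\le l\le h),\qquad W=I_{d_j}\otimes\operatorname{diag}\big(\sqrt{1+\alpha_l}\big).
$$
Replace each old item $w$ by the $h$ items $W(w\otimes\phi_i)$, which stay in the same family. Then add to $\mathcal U$ the new decoys $\sqrt{\alpha_l}\,e_n\otimes e_l$, for $n\le d_j$ and $l\le h$. The two families now have sizes $(j+1)d_{j+1}$ and $d_{j+1}$.

Suppose that only new decoys have been selected, and let $l$ be the smallest index for which one remains. That decoy has variance $\alpha_l$. The variance of $W(w\otimes\phi_i)$ is at most
$$
\|w\|^2\Big(1+\frac1h\sum_{l'\ge l}\alpha_{l'}\Big)<\frac h4+\frac{\alpha_l}2\le\alpha_l .
$$
So all new decoys are selected first, with variances at least $h/2>h_0/4$. Before the first step, the same inequality gives the first property, since $\alpha_1=h_{j+1}/4$.

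After the new decoys have been selected, $M=W^2$. The residual kernel of the other items is then the Gram matrix of the vectors $w\otimes\phi_i$. These form $h$ orthogonal copies of the old instance, which proves the last two properties. ∎

*Proof (of Proposition 4).* By the third property, $\det\sum_{v\in\mathcal V}vv^T=(h_0/4)^d\,e^{f(\mathcal U)}$. The kernel of Lemma 5.1 thus satisfies
$$
\mathrm{OPT}_d-f(G_{jd})\ge d\log(h_0/4)>0. \tag{11}
$$

It remains to bound $d_j$. Since $h^32^h\le e^h$ for $h\ge64$, we have $h_j\le\exp^{(j)}(h_0)$. An immediate induction gives $d_j\le h_j$. For $j\ge2$, it follows that
$$
d_j=d_{j-2}h_{j-2}h_{j-1}\le h_{j-2}^3\,2^{h_{j-2}}\le\exp^{(j-1)}(h_0).
$$
The final bound also holds for $j=1$, since $d_1=h_0$.

For the first claim, let $h_0$ be the largest power of two not exceeding $\log^{(j-1)}k$. Then $d_j\le k$. Both are powers of two, so $d_j$ divides $k$. We apply (11) with $d=k$, and note that $\log(h_0/4)\ge\log^{(j)}k-\log8$.

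For the second claim, we may assume $j=\log^*k-4\ge1$. Then $\log^{(j)}k>\exp^{(3)}(1)>64$. With $h_0=64$, we get
$$
jd_j\le h_{j-1}^3\le h_j\le k .
$$
Let $d$ be the largest multiple of $d_j$ not exceeding $k$, so that $jd\ge(j-1)k$. By (11),
$$
f(G_{(j-1)k})\le f(G_{jd})<\mathrm{OPT}_d\le\mathrm{OPT}_k .\qquad∎
$$

## 6 Discussion

We have shown that the submodular guarantees for greedy maximization of the information gain are not tight, and we have located the true worst case. For a prescribed amount of information, greedy selection uses at most $\log^*k+11$ times the minimal number $k$ of observations, and this factor is sharp up to the additive constant. For a prescribed number of observations, its worst-case ratio is $0.68\ldots$. As a by-product, one greedy run determines the maximum information gain of [4] up to a factor $1.47$, instead of $e/(e-1)\approx1.58$.

The two worst cases occur in different regimes. The kernel of Section 5.1 has prior variances at most $64$ times the noise variance. Lemma 3.1 shows that the ratio tends to one as the information per observation grows. The kernel of Section 5.2 has very large variances, and the dependence on $\kappa$ in Proposition 1 shows that this is necessary.

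We have not determined $\rho$ beyond two decimal places, and we do not know whether it has a closed form. It would also be interesting to extend the trace bounds to partition constraints and to observations with unequal costs.

## Appendix A. Prices for $b\ge1$

Here we verify (10), with the notation of Section 4.2.

**The range $b\ge6$.** Take $B=1+b\ge7$ and $p=B^{-\mu}$, and let $\epsilon=p/(1-p)$. Set $\pi=\pi_A$ as long as $x^\beta\le B$. For larger $x$ we have $\omega\le0$, so we can set $\pi=0$, which is a price of type (B).

Since $\bar m\le px^{-\mu}$, we have $a\pi_A(a)\le p\,(Bx^{-\beta}-1+\epsilon)$ when $x^\beta\le B$. Moreover, $da/a\le(B/b)\,dx/x$. Hence
$$
\int_b^\infty\pi\le\frac{pB}b\int_1^{B^{1/\beta}}\big(Bx^{-\beta}-1+\epsilon\big)\frac{dx}x=\frac p\beta\Big(B-(1-\epsilon)\frac{B\log B}{B-1}\Big)\le\frac p\beta\,(B-2.1).
$$
In the last step, we used that the subtracted term increases with $B$, and exceeds $2.13$ at $B=7$.

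Condition (10) thus follows from $\mu B-2.1\le\beta B^\mu$. At $B=7$, the left side is $8.19$ and the right side exceeds $8.21$. For $B\ge7$, the right side has the larger derivative, since $\beta\,7^\beta>1$.

**The range $1\le b\le6$.** We cover this range by the six intervals $[b_0,b_1]$ of Table 1. On each of them, we take $B=1+b_0$ and the listed values of $p$, $a_*$ and $\sigma$. Substituting these values shows that
$$
e^p\Big[\Big(\frac{1+a_*}B\Big)^\mu-1\Big]\le(1-p)\,a_*,\qquad H\big(\log(1+a_*),\sigma\big)\ge\omega(a_*)>0. \tag{12}
$$

The first inequality in (12) also holds with $b_0$ in place of $a_*$, and by convexity it holds on all of $[b_0,a_*]$. This means that $\pi_A=\pi_1$ on that interval.

For $a\ge a_*$, let
$$
s(a)=\sigma\,\frac{\max(\omega(a),0)}{\omega(a_*)},\qquad\pi_B(a)=\frac{s(a)^2}{1+a}.
$$
Recall that $H$ is nondecreasing in $g$, concave in $s$, and zero at $s=0$. The second inequality in (12) then shows that $\pi_B(a)$ is a price of type (B). Moreover, $\int_{a_*}^\infty\pi_B=\sigma^2\omega(a_*)/(3\beta)$.

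We set $\pi=\pi_A$ on $[b_0,a_*)$, and $\pi=\min(\pi_A,\pi_B)$ on $[a_*,\infty)$. This function is nonincreasing and at most $p$. The left side of (10) is therefore nondecreasing in $b$, and for $b\in[b_0,b_1]$ it is at most
$$
F=\psi(p)+pb_1+\int_{b_1}^{a_*}\pi_1+\frac{\sigma^2\omega(a_*)}{3\beta}.
$$
Table 1 shows that $F<\mu\log B$ on each interval, which proves (10).

| $b_0$ | $b_1$ | $p$ | $a_*$ | $\sigma$ | $\int_{b_1}^{a_*}\pi_1\le$ | $F\le$ | $\mu\log B\ge$ |
|---|---|---|---|---|---|---|---|
| 1 | 1.35 | 0.40 | 1.95 | 0.46 | 0.077 | 1.010 | 1.018 |
| 1.35 | 1.8 | 0.31 | 3.8 | 0.37 | 0.152 | 1.242 | 1.255 |
| 1.8 | 2.4 | 0.23 | 8 | 0.30 | 0.224 | 1.507 | 1.513 |
| 2.4 | 3.1 | 0.175 | 19 | 0.22 | 0.312 | 1.786 | 1.798 |
| 3.1 | 4.2 | 0.125 | 44 | 0.16 | 0.334 | 2.069 | 2.074 |
| 4.2 | 6 | 0.09 | 99 | 0.14 | 0.364 | 2.406 | 2.423 |

*Table 1. Parameters for $1\le b\le6$. The integrals are evaluated numerically and rounded up. The integrand is explicit and decreasing, so they can be checked with left Riemann sums.*

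## References

[1] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005.

[2] M. Shamaiah, S. Banerjee, and H. Vikalo. Greedy sensor selection: Leveraging submodularity. In *IEEE Conference on Decision and Control*, 2010.

[3] N. Lawrence, M. Seeger, and R. Herbrich. Fast sparse Gaussian process methods: The informative vector machine. In *NIPS*, 2002.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[5] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[7] N. Ohsaka. Some inapproximability results of MAP inference and exponentiated determinantal point processes. *Journal of Artificial Intelligence Research*, 2022.

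[8] G. Ramon, G. Sarnoski, V. Tumuluri, H. Díaz, and A. K. Saibaba. Multifidelity sensor placement in Bayesian state estimation problems. arXiv:2602.07269, 2026.

[9] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

[10] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 1984.

[11] D. Sharma, A. Kapoor, and A. Deshpande. On greedy maximization of entropy. In *ICML*, 2015.

[12] M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 2017.

[13] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 2009.

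[14] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

[15] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.

[16] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

[17] M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

[18] R. Bardenet and M. K. Titsias. Inference for determinantal point processes without spectral knowledge. In *NIPS*, 2015.

[19] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 1969.

[20] B. Simon. *Trace Ideals and Their Applications*. American Mathematical Society, second edition, 2005.
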